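\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\cZ{{\cal Z}}
\def\1{{\bf 1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Universal Local Statistics of Random Determinants and of Products of Cauchy-Lorentz Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the zeros of $\det(\Xi R(z))$, where $R$ is an arbitrary holomorphic $K\times N$ matrix of rank $N$, and $\Xi$ has independent centred entries $\xi$ with unit variance, a common value of $\E\xi^2$ and bounded fourth moment. Examples are the eigenvalues of random matrix polynomials and of $M+A^{-1}BT$, where $M,T$ are deterministic and $A^{-1}B$ is a Cauchy-Lorentz matrix in the Gaussian case. Let $|\E\xi^2|<1$ and $N\to\infty$. On any scale where the mean density for complex Gaussian entries is locally bounded, the zeros have asymptotically the same law as for Gaussian entries. The limit is the Ginibre process if and only if the curvature of $R$ has trace tending to one and norm tending to zero, in $L^1_{\rm loc}$. Hence Ginibre statistics hold, outside a vanishing fraction of the Gaussian mean density, for $A^{-1}BT$ whenever $T$ has condition number $e^{o(N)}$, and for $M+\eps A^{-1}B$ whenever $\|M\|\le1$ and $\eps\gg N^{-1/2}$. The last threshold is sharp. Universality is also proved for real entries, when the range of $R$ is far from its conjugate and when $R$ is real on the real axis.
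\end{abstract}

\section{Introduction}
Products of random matrices appear whenever a linear system goes through a sequence of random steps, and in a few cases their complex eigenvalues can be computed exactly. For Ginibre factors this was done in \cite{ab}. Another solvable family is built from the Cauchy-Lorentz matrix $X=A^{-1}B$, the ratio of two independent complex Gaussian matrices. Its eigenvalues are determinantal \cite{kr}, and so are those of a product $X_1\cdots X_n$ \cite{arrs}. Bouali \cite{bo} studied such products through a Meijer $G$-function, finding a hypergeometric kernel at the origin and the Ginibre kernel in the bulk. The bulk limit ignores the number of factors, and one would like to know how far it ignores the factors themselves.

The determinantal formulas are lost as soon as one factor is arbitrary or the entries are not Gaussian. For a matrix with independent entries, local universality was proved under four matching moments in \cite{tv2}, and without matching in \cite{mo,dy}. Products were treated under four matching moments in \cite{kov}. These proofs use Hermitization, local laws and bounds on the least singular value. For a single ratio $A^{-1}B$ with entries of bounded density, universality was obtained under moment matching in \cite{cgx}, and at the origin with only two matching moments in \cite{vi}. Deterministic deformations of a Ginibre matrix were studied in \cite{ass,zh}, under conditions on the deformation. For matrix polynomials the global law is known \cite{bn}, but we know of no local result in degree larger than one, in contrast with the scalar case \cite{onv}.

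In this work we treat together all equations $\det(\Xi R(z))=0$, where $\Xi$ has independent, centred, normalised entries with bounded fourth moment and $R$ is any holomorphic matrix of full rank. Theorem \ref{main} says that on the microscopic scale the solutions behave as for Gaussian entries. Real entries need one of two extra conditions on $R$. The entries may be discrete, and $R$ needs no limit and no delocalization. Theorem \ref{gin} gives a necessary and sufficient condition for the Ginibre limit, similar to Feller's negligibility condition: no single eigenvalue of the curvature of $R$ may carry a positive share of the density. It follows that one ratio in a product is enough to produce the bulk limit of \cite{bo}. The other factors, if independent of it, enter only through a mild condition on singular values, which holds for instance for matrices with independent Cauchy entries. We prove convergence in law of point processes, not convergence of correlation functions. The non-centred equation $\det(A-z)=0$ is not covered.

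In section two we define the model and compute its Gaussian mean density. In section three we remove the rows of $\Xi$ one by one. This cuts the range of $R(z)$ down to a subspace of fixed large dimension, and the main new observation is that the relative position of these subspaces, for different $z$, is almost conserved. In section four we show that the relative position determines the Gaussian limit. Section five contains the two theorems and their applications, in the bulk and at the origin. No local law and no estimate of a non-Gaussian least singular value is used in the proof of the theorems.

Three ingredients have known ancestors. The factorisation of a determinant into distances is Girko's method of perpendiculars, see \cite{nv}. Reducing to a few rows and applying the central limit theorem is an idea of Tao and Vu \cite{tv1}, who used it for the smallest singular values of one matrix. Section four combines the description of corners of invariant matrices by traces \cite{ov} with a random determinant which, in the Ginibre case, was constructed by Vianna \cite{vi}.

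\section{Density of eigenvalues}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. Let $\Xi$ be an $N\times K$ matrix, $K\ge N$, whose entries $\xi$ are independent and satisfy
\begin{equation}\label{ent}
\E\xi=0,\qquad \E|\xi|^2=1,\qquad \E\xi^2=\kappa,\qquad \E|\xi|^4\le\mu .
\end{equation}
This is assumed throughout. The constants $\kappa,\mu$ are fixed, while $K$ and the laws of the entries may vary with $N$. If $|\kappa|=1$ the entries are real up to a common phase, and we take them real.

Let $R(z)$ be a $K\times N$ matrix, holomorphic and of rank $N$ on a connected open set $D\subset\C$. We call the zeros of $\det(\Xi R(z))$ eigenvalues and denote their counting measure by $\cZ$, with $\cZ=0$ if the determinant vanishes identically. Put
$$H=R^*R,\quad P=RH^{-1}R^*,\quad \Omega=H^{-1/2}R'^*(1-P)R'H^{-1/2},\quad \rho=\frac1\pi\Tr\Omega .$$
Thus $P(z)$ is the orthogonal projection onto the range of $R(z)$. Up to sign, $\Omega\ge0$ is the curvature of this family of subspaces. Since $\partial P=(1-P)R'H^{-1}R^*$, the derivative $\dot P$ in any unit direction satisfies
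\begin{equation}\label{speed}
\|\dot P\|^2=\|\Omega\|,\qquad \|\dot P\|_2^2=2\Tr\Omega .
\end{equation}

\begin{proposition}\label{dens}
Let $u(z)=\log\det(\Xi P(z)\Xi^*)$. If $\det(\Xi R)\not\equiv0$, then for $\varphi\in C_c^\infty(D)$
\begin{equation}\label{green}
\int\varphi\,d\cZ=\int\varphi\rho\,d^2z+\frac1{4\pi}\int u\,\Delta\varphi\,d^2z .
\end{equation}
For standard complex Gaussian entries, $\rho$ is the mean density of $\cZ$.
\end{proposition}
{\bf Proof.} We have $u=\log|\det\Xi R|^2-\log\det H$ and $\partial\bar\partial\log\det H=\Tr\Omega$, which gives (\ref{green}). In the Gaussian case $u(z)$ is integrable and its law does not depend on $z$. \hfill$\square$

\medskip
This is the argument of Edelman and Kostlan \cite{ek}. For the first two examples write $\Xi=(A,B)$, with $A$ of size $N\times N$ and $B$ of size $N\times N'$, and let $R(z)=\binom{M-z}{T}$. When $A$ is invertible, $\cZ$ is the spectrum in $D$ of
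$$M+XT,\qquad X=A^{-1}B .$$
Invertibility has probability tending to one, by \cite{rv} for real entries and by Step 3 in the proof of Theorem \ref{main} otherwise. For complex Gaussian entries $X$ has the Cauchy-Lorentz density, proportional to $\det(1+XX^*)^{-N-N'}$.

\medskip\noindent
{\it Products.} Let $M=0$, $z\ne0$, and let $t_1^2,\dots,t_N^2$ be the eigenvalues of $T^*T$. Then
\begin{equation}\label{prod}
\Omega=\frac{T^*T}{(T^*T+|z|^2)^2},\qquad \rho(z)=\frac1\pi\sum_{j=1}^N\frac{t_j^2}{(t_j^2+|z|^2)^2}.
\end{equation}
{\it Sums.} Let $T=\eps I_N$ with $\eps>0$. Then $H=(M-z)^*(M-z)+\eps^2$, and with $\widetilde H=(M-z)(M-z)^*+\eps^2$,
\begin{equation}\label{sum}
\Omega=\eps^2H^{-1/2}\widetilde H^{-1}H^{-1/2},\qquad \rho=\frac{\eps^2}\pi\Tr H^{-1}\widetilde H^{-1}.
\end{equation}
This is the matrix form of the regularised Brown measure of \cite{hs}.

\medskip\noindent
{\it Matrix polynomials.} Let $\Xi=(A_0,\dots,A_d)$ with square blocks, and $R=f(z)\otimes I_N$, where $f=(f_0,\dots,f_d)^T$ is holomorphic and nowhere zero. Then
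\begin{equation}\label{poly}
\Xi R=\sum_jf_j(z)A_j,\qquad \Omega=\omega(z)I_N,\qquad \omega=\partial\bar\partial\log\sum_j|f_j|^2 .
\end{equation}

We shall also need graph coordinates. For projections $P_0,P$ of the same rank let $W=P_0(1-P)P_0$, so that $\Tr W=\frac12\|P-P_0\|_2^2$. If $\|W\|<1$, the range of $P$ is the graph, over the range of $P_0$, of
\begin{equation}\label{graph}
Z=(1-P_0)PP_0(1-W)^{-1},\qquad\mbox{and}\qquad (1+Z^*Z)^{-1}=1-W .
\end{equation}
For $P_0=P(z_0)$ and $P=P(z)$, the map $Z(z)$ is holomorphic where it is defined, and $Z'(z_0)^*Z'(z_0)$ is unitarily equivalent to $\Omega(z_0)$. Moreover
\begin{equation}\label{dia}
\delta(z):=-\log\det(1-W)=\log\frac{\det H(z)\det H(z_0)}{|\det R(z_0)^*R(z)|^2}.
\end{equation}
Hence $\delta\ge\Tr W$, $\delta(z_0)=0$ and $\Delta\delta\le4\pi\rho$, with equality where $\delta$ is finite.

\section{Product expression of the determinant}
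Denote the rows of $\Xi$ by $\xi_1^*,\dots,\xi_N^*$. Given a deterministic projection $P$ of rank $N$, define projections $P^{(m)}$ of rank $m$ by $P^{(N)}=P$ and
$$P^{(m-1)}=P^{(m)}-n_mn_m^*,\qquad n_m=\frac{P^{(m)}\xi_m}{\sqrt{\alpha_m}},\qquad \alpha_m=\xi_m^*P^{(m)}\xi_m .$$
If $\alpha_m=0$, take for $n_m$ any unit vector in the range of $P^{(m)}$, chosen measurably. The Gram-Schmidt procedure gives
\begin{equation}\label{gs}
\det(\Xi P\Xi^*)=\prod_{m=1}^N\alpha_m=\det(\Xi_kP^{(k)}\Xi_k^*)\prod_{m>k}\alpha_m ,
\end{equation}
where $\Xi_k$ consists of the first $k$ rows and is independent of $P^{(k)}$.

We apply this reduction to finitely many projections at once, with the same rows. For a second projection $Q$ we write $\beta_m,n'_m$ in place of $\alpha_m,n_m$. Let $G_m$ be the event that $\alpha_m\ge m/2$ for all the projections considered, and $G_{>k}=\bigcap_{m>k}G_m$. Let $\E_m$ be the expectation over $\xi_m$ alone. Within one step we drop the index $m$. Constants $C$ depend only on $\mu$ and on the number of projections.

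The following estimates are proved in Appendix A. The matrix $\Gamma$ does not depend on $\xi=\xi_m$, and variances refer to $\E_m$.
\begin{gather}
\Var(\xi^*\Gamma\xi)+\Var(\xi^*\Gamma\bar\xi)\le C\|\Gamma\|_2^2,\label{q0}\\
\E_m\1_{G^c}\le Cm^{-2},\qquad \E_m\Big|\frac{\1_G}\alpha-\frac1m\Big|^2\le Cm^{-3},\label{q1}\\
\E_m\Big[\1_G\frac{\xi^*\Gamma\xi}{\alpha}\Big]=\Big(\frac1m+O(m^{-3/2})\Big)\Tr\Gamma\qquad\mbox{if }\Gamma\ge0,\label{q2}\\
\E_m\Big[\1_G\frac{|h|^2}{\alpha\beta}\Big]\le\frac{|\E_mh|^2}{m^2}+\frac{Cx}{m^{3/2}}\qquad\mbox{if }|\E_mh|\le x\le m,\ \Var h\le Cx.\label{q3}
\end{gather}
In particular $\PP(G_{>k})\ge1-C/k$. We first show that two subspaces do not move apart. Let
$$s_m=m-\Tr P^{(m)}Q^{(m)}=\tfrac12\|P^{(m)}-Q^{(m)}\|_2^2 .$$

\begin{lemma}\label{dist}
We have $\E s_m\le C(1+s_N)$ and $\PP(\max_ms_m>L)\le C(1+s_N)/L$.
\end{lemma}
{\bf Proof.} Put $s=s_m$ and $y=s_m-s_{m-1}$. Expanding the trace,
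$$y=1-\|Qn\|^2-\|Pn'\|^2+|n^*n'|^2 .$$
As $|n^*n'|\le\|Qn\|$, we have $|y|\le1$. Define
$$a=\|(1-Q)P\xi\|^2,\quad b=\|(1-P)Q\xi\|^2,\quad e=\|(Q-P)\xi\|^2,\quad h=\xi^*P(1-Q)\xi .$$
Their means are $s,s,2s,s$, and $\Var h\le Cs$. On $G$ we have $(1-nn^*)P\xi=0$, so
$$1-|n^*n'|^2=\frac{\|(1-nn^*)(Q-P)\xi\|^2}\beta=\frac e\beta-\frac{|h|^2}{\alpha\beta},\qquad
y=\frac a\alpha+\frac b\beta-\frac e\beta+\frac{|h|^2}{\alpha\beta}.$$
In particular $|y|\le2(a+b+e)/m$ on $G$. By (\ref{q0}), (\ref{q2}) and (\ref{q3}),
\begin{equation}\label{drift}
-\frac{Cs}{m^{3/2}}\le\E_m[\1_Gy]\le\frac{s^2}{m^2}+\frac{Cs}{m^{3/2}},\qquad \E_m[\1_Gy^2]\le\frac{Cs^2}{m^2}.
\end{equation}
Using $|y|\le1$ off $G$, we get $\E_m(1+s_{m-1})\le(1+Cm^{-3/2})(1+s_m)$. The product of these factors is bounded. Both claims follow, the second from the maximal inequality for nonnegative supermartingales. \hfill$\square$

\begin{lemma}\label{log}
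Let $v=\sum_{m=1}^N\log(\beta_m/\alpha_m)$ and suppose $s_N\le L$.
\begin{enumerate}
\item[(i)] As $k\to\infty$, $\sum_{m>k}\log(\beta_m/\alpha_m)\to0$ in probability, uniformly in $N,P,Q$.
\item[(ii)] For $0<c\le1/2$ let ${\cal G}_c$ be the event that $\alpha_m\ge cm$ for all $m$. Then $\E[\1_{{\cal G}_c}v^+]$ is bounded in terms of $c,L,\mu$.
\item[(iii)] For standard complex Gaussian entries, $\E v^2\le C\log(2+s_N)$.
\end{enumerate}
\end{lemma}
{\bf Proof.} The difference $\gamma=\beta-\alpha=\xi^*(Q-P)\xi$ satisfies $\E_m\gamma=0$ and $\E_m\gamma^2\le Cs_m$.

(i) From $\gamma/\beta\le\log(\beta/\alpha)\le\gamma/\alpha$ and (\ref{q1}),
$$\E_m\big|\1_G\log(\beta/\alpha)-\gamma/m\big|\le C(1+s_m)m^{-3/2}.$$
By Lemma \ref{dist} these errors have total mean $O(k^{-1/2})$, and the martingale $\sum_{m>k}\gamma_m/m$ has variance $O(1/k)$.

(ii) Let $r_m=\1_{\{\alpha\ge cm\}}\beta/\alpha$. The second bound in (\ref{q1}) holds for the event $\{\alpha\ge cm\}$ with a constant depending on $c$. Thus
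$$\E_mr_m\le1+\E_m\Big[\gamma\Big(\frac{\1_{\{\alpha\ge cm\}}}\alpha-\frac1m\Big)\Big]\le1+C_c\sqrt{s_m}\,m^{-3/2}.$$
With $\Lambda=C_c\sum_m\sqrt{s_m}\,m^{-3/2}$, successive conditioning gives $\E[e^{-\Lambda}\prod r_m]\le1$. Now $\log^+\prod r_m\le\Lambda+e^{-\Lambda}\prod r_m$, and $\E\Lambda$ is bounded by Lemma \ref{dist}.

(iii) Under $\E_m$ both $\alpha$ and $\beta$ have the Gamma law of shape $m$. So the terms of $v$ are martingale differences of variance at most $C/m$. For $m\ge5$, the inequality $\log^2(\beta/\alpha)\le\gamma^2/(\alpha\beta)$ and H\"older's inequality also bound the conditional variance by $Cs_m/m^2$. Summing $\min(1/m,(1+s_N)/m^2)$ gives the claim. \hfill$\square$

\medskip
The relative position of projections $P_1,\dots,P_l$ of the same rank $m$, with repetitions allowed, is recorded by
$$\tau(P_1,\dots,P_l)=\Tr(P_1\cdots P_l)-m .$$
These numbers survive the reduction.

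\begin{proposition}\label{cons}
Fix $l$ and $L$. As $k\to\infty$,
$$\tau(P_1^{(k)},\dots,P_l^{(k)})-\tau(P_1,\dots,P_l)\longrightarrow0$$
in probability, uniformly in $N\ge k$ and in the projections of rank $N$ with $\|P_i-P_j\|_2\le L$.
\end{proposition}
{\bf Proof.} Assume $l\ge2$. Let $\tau_m$ be the value at rank $m$, and let $\sigma_m$ be the largest of the numbers $s_m$ over all pairs. Consider one step, and read the indices cyclically. Put $E_{ij}=P_iP_{i+1}\cdots P_j-P_i$, where for $j=i$ the product makes one full turn. Telescoping gives $\|E_{ij}\|_2\le C\sqrt\sigma$. It also gives $|\Tr E_{ij}|\le C\sigma$, because
$$|\Tr P_i\cdots P_{r-1}(1-P_r)|\le\|P_{r-1}(1-P_r)\|_2\,\|(1-P_r)P_i\|_2\le\sigma .$$

For $\emptyset\ne S\subset\{1,\dots,l\}$ and $i\in S$, let $i^+$ be the next element of $S$ in cyclic order. Expand $\Tr\prod_i(P_i-n_in_i^*)$ and use $\sum_{S\neq\emptyset}(-1)^{|S|}=-1$. On $G$ this gives
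$$\tau_{m-1}-\tau_m=\sum_{S\ne\emptyset}(-1)^{|S|}\Big[\prod_{i\in S}(1+\epsilon_{ii^+})-1\Big],\qquad \epsilon_{ij}=\frac{\xi^*E_{ij}\xi}{\xi^*P_i\xi}.$$
Each product equals $\prod_{i\in S}n_i^*P_i\cdots P_{i^+}n_{i^+}$ and has modulus at most one. Hence the bracket differs from $\sum_{i\in S}\epsilon_{ii^+}$ by at most $C\max|\epsilon_{ij}|^2$, whether or not this maximum is small.

In the linear part, $\epsilon_{ij}$ occurs for the sets $S$ that contain $i$ and $j$ and no index strictly between them. The remaining indices are free, so the signs cancel unless there is none. Only $j=i-1$, with sign $+$, and $j=i$, with sign $-$, are left. By (\ref{q0}) and (\ref{q1}),
$$\1_G(\tau_{m-1}-\tau_m)=\frac{\xi^*J\xi}m+{\cal E},\qquad J=\sum_i(E_{i,i-1}-E_{ii}),\qquad \E_m|{\cal E}|\le\frac{C(1+\sigma)^2}{m^{3/2}}.$$
By cyclicity of the trace, $\Tr J=0$. So the first term is a martingale difference, of conditional variance at most $C\sigma/m^2$.

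Multiply by $\1_{\{\sigma_m\le L'\}}$ and sum over $m>k$. For fixed $L'$ the sum is $O(k^{-1/2})$ in $L^1$. It equals $\tau_k-\tau_N$ outside an event of probability $O(1/k+1/L')$, by Lemma \ref{dist}. \hfill$\square$

\medskip
On the other hand, the reduced subspaces lose their relation to the coordinate axes and to complex conjugation.

\begin{lemma}\label{deloc}
Fix $k\ge1$ and let $N\to\infty$.
\begin{enumerate}
\item[(i)] $\E\big[\1_{G_{>k}}\sum_a(P^{(k)}_{aa})^2\big]\le Ck^2/N$.
\item[(ii)] If $|\kappa|<1$, or if the entries are real and $\|P-\bar Q\|_2\to\infty$, then $\E\big[\1_{G_{>k}}\Tr P^{(k)}\overline{Q^{(k)}}\,\big]\to0$.
\end{enumerate}
\end{lemma}
{\bf Proof.} In one step $p=P_{aa}$ becomes $p'=p-|(P\xi)_a|^2/\alpha$. The numerator has mean $p$ and second moment at most $Cp^2$. By (\ref{q2}),
$$\E_m[\1_Gp'^2]\le(1-2/m+Cm^{-3/2})\,p^2 .$$
Initially $\sum_aP_{aa}^2\le N$, and (i) follows by iteration. Part (ii) is proved in Appendix B. \hfill$\square$

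\section{Gaussian determinants}
Let $A$ be an $m\times m$ standard Gaussian matrix, real or complex, and let $d_1\ge d_2\ge\cdots$ be the singular values of $(\sqrt mA)^{-1}$. We use the hard edge limit \cite{rr}: for each $p$, the vector $(d_1,\dots,d_p)$ converges in law as $m\to\infty$, and the coordinates of the limit lie in $(0,\infty)$. We also have
\begin{equation}\label{tail}
\E\sum_{j>p}d_j^2\le\frac1{p-1},\qquad p\ge2 .
\end{equation}
Indeed, let $A'$ be $A$ with $p$ rows deleted. By interlacing the sum is at most $m^{-1}\Tr(A'A'^*)^{-1}$. Each diagonal entry of $(A'A'^*)^{-1}$ is the inverse squared norm of a Gaussian vector of dimension $p+1$, and has mean at most $1/(p-1)$.

\begin{proposition}\label{gauss}
Let $m\to\infty$, let $\Xi$ be standard complex Gaussian with $m$ rows, and let $P_0,\dots,P_l$ be projections of rank $m$. Suppose that $\tau$ converges on every word in the $P_i$. Then $\det(1-W_i)$ converges, where $W_i=P_0(1-P_i)P_0$. If these limits are positive, the vector
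\begin{equation}\label{ratio}
\Big(\frac{\det(\Xi P_i\Xi^*)}{\det(\Xi P_0\Xi^*)}\Big)_{1\le i\le l}
\end{equation}
converges in law, to a law that depends only on the limits of $\tau$. The same holds for real Gaussian $\Xi$, if $P_0$ is real and conjugation permutes the $P_i$ in a fixed way.
\end{proposition}
{\bf Proof.} If the coefficients of a linear combination of nonempty words sum to zero, its trace is a linear combination of values of $\tau$. So all $\Tr W_i^r$ converge. The elementary symmetric functions $e_r(W_i)$ of the eigenvalues then converge. They are at most $(\Tr W_i)^r/r!$, so $\det(1-W_i)$ converges.

If the limit is positive, $\|W_i\|$ stays away from $1$, and the maps $Z_i$ of (\ref{graph}) satisfy $\|Z_i\|_2^2\le L$ for some $L$. Expanding $(1-W_i)^{-1}$ in a geometric series shows that the trace of every product of matrices $Z_i^*Z_j$ converges, to a limit determined by those of $\tau$.

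Let $A,B$ be the restrictions of $\Xi$ to the range of $P_0$ and to its orthogonal complement. They are independent Gaussian matrices, and the ratio in (\ref{ratio}) is $\det(1-W_i)\,|F_i|^2$ with $F_i=\det(1+A^{-1}BZ_i)$. By the singular value decomposition of $A$, we may write, jointly in $i$ and in law,
$$F_i=\det\big(1+{\rm diag}(d_j)Y_i\big)=\sum_{S\subset\{1,\dots,m\}}\det(Y_i)_{SS}\prod_{j\in S}d_j,\qquad Y_i=\sqrt m\,BZ_iV .$$
Here $V$ is a Haar unitary or orthogonal matrix, and $B,V,(d_j)$ are independent.

We first truncate the sum. Principal minors with different $S$ are orthogonal, as one sees by changing the sign of a row of $B$. For $|S|=r$, the Cauchy-Binet formula and the exchangeability of the columns of $V$ give
$$\E|\det(Y_i)_{SS}|^2=r!\,m^r\binom mr^{-1}e_r(Z_i^*Z_i)\le(rL)^r\le r!\,(eL)^r .$$
By (\ref{tail}), $w=\sum_j\sqrt j\,d_j^2$ is tight. If $S\not\subset\{1,\dots,p\}$, then $\prod_{j\in S}j\ge p\,(r-1)!$. Given $(d_j)$, the sum over such $S$ therefore has second moment at most
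$$\frac1{\sqrt p}\sum_{r\ge1}\frac{(eLw)^r}{\sqrt{(r-1)!}}.$$
So it tends to zero in probability as $p\to\infty$, uniformly in $m$.

It remains to prove that the $p\times p$ corners of the $Y_i$ converge jointly. Given the columns $v_a$ of $V$, their rows are independent centred Gaussian vectors, whose law is determined by the numbers $m\,v_a^*Z_i^*Z_jv_b$. In the real case this uses that conjugation permutes the $Z_i$. We can realise $\sqrt m(v_1,\dots,v_p)$ as $g(g^*g/m)^{-1/2}$, where $g=(g_1,\dots,g_p)$ is a standard Gaussian $m\times p$ matrix. Since $g^*g/m\to I_p$, those numbers differ from $g_a^*Z_i^*Z_jg_b$ by a quantity tending to zero in probability.

These quadratic forms have uniformly exponential tails. By Wick's formula their joint moments are polynomials in traces of products of the $Z_i^*Z_j$. In the real case transposes also occur, and they belong to the same family. Hence the quadratic forms converge in law, to a limit determined by $\tau$. \hfill$\square$

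\section{Asymptotics of the eigenvalue process}
From now on $R=R_N$ and $N\to\infty$. The variable $z$ is already rescaled, in the following sense.
\begin{itemize}
\item[(H)] Near each compact subset of $D$, for large $N$, the matrix $R_N$ is holomorphic of rank $N$, and $\rho_N$ is bounded uniformly in $N$.
\end{itemize}
We distinguish two cases.
\begin{itemize}
\item[(C)] Either $|\kappa|<1$, or the entries are real and $\|P_N(z)-\overline{P_N(z)}\|_2\to\infty$ for some $z\in D$.
\item[(R)] The entries are real, $D$ is symmetric about $\R$, and $R_N(\bar z)=\overline{R_N(z)}$.
\end{itemize}
The word Gaussian will mean standard complex Gaussian in case (C), and standard real Gaussian in case (R). Point processes converge in law for the vague topology. Put
$$\tau_N(z_1,\dots,z_l)=\Tr\big(P_N(z_1)\cdots P_N(z_l)\big)-N .$$

\subsection{Universality}
\begin{theorem}\label{main}
Assume (\ref{ent}), (H), and either (C) or (R).
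\begin{enumerate}
\item[(i)] If $\tau_N$ converges pointwise to $\tau$ for every $l$, then $\cZ_N$ converges in law. The limit depends only on $\tau$ and on the case (C) or (R).
\item[(ii)] Every subsequence has a further subsequence along which all the $\tau_N$ converge. Hence, if $\cZ_N^G$ is the process with the same $R_N$ and Gaussian entries, then for every bounded continuous functional $F$
$$\E F(\cZ_N)-\E F(\cZ_N^G)\longrightarrow0 .$$
\end{enumerate}
\end{theorem}
{\bf Proof.} By (\ref{speed}) and (H), $\|P_N(z)-P_N(z')\|_2$ is bounded on compact sets. Since $\partial P=(1-P)(\partial P)P$,
$$|\partial_{z_1}\tau_N|\le\|\partial P_N(z_1)\|_2\,\|P_N(z_l)-P_N(z_1)\|_2,$$
and the other first derivatives are bounded in the same way. Also $\tau_N$ vanishes on the diagonal. So (ii) follows from (i) and the Arzel\`a-Ascoli theorem.

For (i), fix $z_0\in D$, real in case (R), and a real $\varphi\in C_c^\infty(D)$. It suffices to show that the right side of (\ref{green}) converges in law, to a limit determined by $\tau$. Let $D'$ be a connected, relatively compact open subset of $D$ containing $z_0$ and the support of $\varphi$. The potentials $\phi_N(z)=\int_{D'}\log|z-z'|^2\rho_N(z')\,d^2z'$ are uniformly bounded on $D'$. We use the following consequence of \cite[Theorem 4.1.9]{ho} and the submean inequality.
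\begin{itemize}
\item[$(*)$] For each $L$, the subharmonic functions $f$ on $D'$ with $\int_{D'}f^+\le L$ and $f(z_0)\ge-L$ form a relatively compact subset of $L^1_{\rm loc}(D')$.
\end{itemize}

{\it Step 1: the deterministic term.} By Proposition \ref{gauss}, the functions $\delta_N$ of (\ref{dia}) converge pointwise to some $\delta$ with values in $[0,\infty]$, determined by $\tau$. On a small disc around $z_0$ they are uniformly bounded, and $\Delta\delta_N=4\pi\rho_N$ there. This applies to any base point, so $\int\varphi\rho_N$ converges to a limit determined by $\tau$. Next, $(*)$ applies to $\phi_N-\delta_N$. By Fatou's lemma, $\delta<\infty$ almost everywhere.

{\it Step 2: finitely many points.} Let $v_N=u-u(z_0)$, with $v_N=0$ if $u(z_0)=-\infty$. Take points $z_1,\dots,z_l$ where $\delta$ is finite, adding their conjugates in case (R). Put $P_i=P_N(z_i)$, and let $\nu$ be the limit law given by Proposition \ref{gauss}. We claim that $(e^{v_N(z_i)})_i$ converges in law to $\nu$. By (\ref{gs}), when $u(z_0)$ is finite,
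\begin{equation}\label{split}
e^{v_N(z_i)}=\prod_{m>k}\frac{\xi_m^*P_i^{(m)}\xi_m}{\xi_m^*P_0^{(m)}\xi_m}\ \cdot\ \frac{\det(\Xi_kP_i^{(k)}\Xi_k^*)}{\det(\Xi_kP_0^{(k)}\Xi_k^*)} .
\end{equation}

Let $\eta>0$. There are $k_0$, $\eta'>0$ and a finite list of words with the following property. If a family of projections has rank at least $k_0$, and its values of $\tau$ on the list are within $\eta'$ of the limiting ones, then the Gaussian law of (\ref{ratio}) is within Prokhorov distance $\eta$ of $\nu$. In case (R) we consider only families with the same conjugation symmetry. Indeed, otherwise a diagonal sequence would contradict Proposition \ref{gauss}.

By Proposition \ref{cons} and Lemma \ref{log}(i), we can fix $k\ge k_0$ such that the following hold for all large $N$, with probability at least $1-\eta$: the event $G_{>k}$ occurs, the family $(P_i^{(k)})$ satisfies the condition above, and the first factor in (\ref{split}) lies in $[e^{-\eta},e^\eta]$ for all $i$.

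Keep $k$ fixed and condition on $\xi_{k+1},\dots,\xi_N$. Write $P_i^{(k)}=U_iU_i^*$ with $K\times k$ isometries $U_i$, taking $U_0$ real in case (R). Each row of $\Xi_k(U_0,\dots,U_l)$ is a sum of $K$ independent centred vectors of fixed dimension. The sum of their fourth moments is at most $C\sum_{i,a}(P^{(k)}_i)_{aa}^2$, which tends to zero in probability on $G_{>k}$ by Lemma \ref{deloc}(i).

The covariance of such a row is bounded and is the same as for Gaussian entries. In case (R) so is the pseudo-covariance. In case (C) the pseudo-covariance has blocks $\kappa U_i^TU_j$, and
$$\|U_i^TU_j\|_2^2=\Tr P_j^{(k)}\overline{P_i^{(k)}}\longrightarrow0$$
in probability on $G_{>k}$, by Lemma \ref{deloc}(ii). Apply Lyapunov's central limit theorem along subsequences on which the matrices $U_i^*U_j$ converge. The limit of $\Xi_kU_0$ is a standard Gaussian matrix, hence almost surely invertible. So the conditional law of the second factor in (\ref{split}) is asymptotically the same as for Gaussian $\Xi_k$. As $\eta$ is arbitrary, the claim follows.

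{\it Step 3: uniform integrability.} Let ${\cal G}_c$ be the event of Lemma \ref{log}(ii) for $P=P_N(z_0)$. For $m\le k$, the number $\alpha_m$ is at least the square of the least singular value of $\Xi_kU_0$. For $m>k$ we use $G_{>k}$. The central limit theorem of Step 2 thus gives
$$\lim_{c\to0}\liminf_{N\to\infty}\PP({\cal G}_c)=1 .$$
In particular $\det(\Xi R_N(z_0))\ne0$ with probability tending to one.

On ${\cal G}_c$ the function $v_N+\phi_N$ is subharmonic on $D'$ and equals $\phi_N(z_0)$ at $z_0$. By Lemma \ref{log}(ii), $\E[\1_{{\cal G}_c}\int_{D'}v_N^+]$ is bounded. By $(*)$, with probability arbitrarily close to one, $v_N$ belongs to a fixed uniformly integrable family on the support of $\varphi$. So, with $h_L(x)=\max(-L,\min(x,L))$, for every $\eta>0$
\begin{equation}\label{ui}
\lim_{L\to\infty}\limsup_{N\to\infty}\PP\Big(\int|\Delta\varphi|\,|v_N-h_L(v_N)|>\eta\Big)=0 .
\end{equation}

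By Steps 1 and 2 and dominated convergence, all moments of the bounded variable $\int h_L(v_N)\Delta\varphi$ converge, to limits determined by $\tau$. By (\ref{ui}), $\int v_N\Delta\varphi$ converges in law to a limit determined by $\tau$. It equals $\int u\,\Delta\varphi$ when $u(z_0)$ is finite, which completes the proof. \hfill$\square$

\begin{remark}\rm
For $N=1$ the zeros of $\sum_j\xi_jz^j$ inside the unit disc depend on the law of the coefficients, however large the degree. Theorem \ref{main} needs no condition preventing a few rows of $R$ from dominating, because the delocalization is supplied by Lemma \ref{deloc}.
\end{remark}

\subsection{Bulk limit}
Let $\cZ_\infty$ be the Ginibre process, which is determinantal on $\C$ with kernel $\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2}$. Our reference model is the spherical ensemble, given by complex Gaussian entries and $R_N(z)=(-z/\sqrt N,1)^T\otimes I_N$. By \cite{kr} it is determinantal with kernel
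$$\frac{(1+z\bar w/N)^{N-1}}{\pi\big((1+|z|^2/N)(1+|w|^2/N)\big)^{(N+1)/2}},$$
so it converges to $\cZ_\infty$. Its curvature is $N^{-1}(1+|z|^2/N)^{-2}I_N$.

\begin{theorem}\label{gin}
Assume (\ref{ent}), (H) and (C), with $D=\C$. Then $\cZ_N$ converges in law to the Ginibre process if and only if
\begin{equation}\label{crit}
\Tr\Omega_N\to1\quad\mbox{and}\quad\|\Omega_N\|\to0\qquad\mbox{in }L^1_{\rm loc}(\C).
\end{equation}
\end{theorem}
{\bf Proof.} We use graph coordinates at $z_0=0$.

{\it Sufficiency.} By (H) and (\ref{crit}), $\|\Omega_N\|^{1/2}\to0$ in $L^4_{\rm loc}$. Apply Morrey's inequality and (\ref{speed}) to $x^*P_N(z)y$ for unit vectors $x,y$. This gives $\|P_N(z)-P_N(0)\|\to0$ locally uniformly. So on every disc $Z(z)=\sum_{j\ge1}C_jz^j$ is eventually holomorphic, with $\|Z\|\to0$ and $\|Z\|_2$ bounded. Hence $\delta_N=\|Z\|_2^2+o(1)$. Averaging over $|z|=r$ and using $\Delta\delta_N=4\pi\rho_N$,
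$$\sum_{j\ge1}\|C_j\|_2^2r^{2j}=\int_{|z|<r}\log\frac{r^2}{|z|^2}\,\rho_N\,d^2z+o(1)\longrightarrow r^2 .$$
Comparing $r$ with $2r$ shows that the terms $j\ge2$ have vanishing sum, for every $r$. Thus $\|C_1\|_2\to1$ and $\|Z(z)-zC_1\|_2\to0$. With $Z_i=Z(z_i)$ and cyclic indices,
$$\tau_N(z_1,\dots,z_l)=\Tr\prod_{i}\big[(1+Z_i^*Z_i)^{-1}(1+Z_i^*Z_{i+1})\big]-N\longrightarrow\sum_i\bar z_i(z_{i+1}-z_i),$$
because terms with four or more factors $Z,Z^*$ have vanishing trace norm. The spherical ensemble also satisfies (\ref{crit}), so it has the same limit $\tau$. Theorem \ref{main} gives $\cZ_N\to\cZ_\infty$.

{\it Necessity.} By Theorem \ref{main} we may take Gaussian entries. By (\ref{green}) and Lemma \ref{log}(iii), smooth linear statistics are bounded in $L^2$. Their means therefore converge, and $\pi\rho_N\to1$ weakly.

We now recover from the eigenvalues the variable $\zeta_N=\partial u(0)=\Tr(A^{-1}BZ'(0))$, where $A,B$ are as in the proof of Proposition \ref{gauss}. Let $\chi$ be smooth, radial, supported in the unit disc and equal to $1$ near $0$, and put $\chi_r(z)=\chi(z/r)$. Since $\partial\bar\partial u=\pi(\cZ_N-\rho_N)$ and $\bar\partial(1/z)$ is $\pi$ times the Dirac mass at $0$, two integrations by parts give
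$$\zeta_N=-\int\frac{\chi_r}z\,d\cZ_N+\int\frac{\chi_r}z\rho_N\,d^2z+\frac1\pi\int\partial\Big(\frac{\bar\partial\chi_r}z\Big)v_N\,d^2z .$$
For fixed $r$, the first integral converges in law to the same integral for $\cZ_\infty$. The second tends to zero by weak convergence, (H) and radial symmetry.

The third term is at most $Cr^{-3}\int_{|z|<r}|v_N|$. We have $\Tr W\le\delta_N$ and $\Delta\delta_N\le4\pi\rho_N$, so the mean of $\Tr W$ over this disc is at most $r^2+o(1)$. By Lemma \ref{log}(iii) and Jensen's inequality, the third term has $L^1$ norm at most $Cr^{-1}\sqrt{\log(2+r^2)}+o(1)$. Letting $r\to\infty$, we conclude that $\E e^{2i{\rm Re}\,\zeta_N}$ has a limit, and that this limit is the same as for the spherical ensemble.

Given $A$, the variable $\zeta_N$ is a circular Gaussian. In the notation of section four its variance is $\sum_jd_j^2\,N\|Z'(0)v_j\|^2$, where $v_j$ are the columns of $V$. Hence
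$$\E e^{2i{\rm Re}\,\zeta_N}=\E\exp\Big(-\sum_jd_j^2\,N\|Z'(0)v_j\|^2\Big).$$
Let $(\hat d_j)$ be the limit of $(d_j)$, and $\Sigma=\sum_j\hat d_j^2\in(0,\infty)$. For the spherical ensemble the expectation tends to $\E e^{-\Sigma}$.

In general, take a subsequence with $\Tr\Omega_N(0)\to\theta$ and $\|\Omega_N(0)\|\to\lambda$. By (\ref{tail}), dropping the terms $j>p$ costs $O(1/p)$. Replace $\sqrt Nv_1,\dots,\sqrt Nv_p$ by independent Gaussian vectors, as in section four. The expectation becomes $\E\prod_{j\le p}\det(1+d_j^2\Omega_N(0))^{-1}+o(1)$. Use $(1+x)^{-1}\ge e^{-x}$ on every factor except the one with $j=1$ and the largest eigenvalue. This gives
$$\E e^{-\Sigma}\ge\E\Big[e^{-\theta\Sigma}\,\frac{e^{\lambda\hat d_1^2}}{1+\lambda\hat d_1^2}\Big].$$
So $\theta\ge1$, and $\theta=1$ forces $\lambda=0$.

As $\cZ_\infty$ is translation invariant, the same holds at every point. Thus $\liminf\Tr\Omega_N\ge1$ everywhere. Together with weak convergence this gives $\Tr\Omega_N\to1$ in $L^1_{\rm loc}$. Every subsequence then has a further one along which $\Tr\Omega_N\to1$ almost everywhere, and therefore $\|\Omega_N\|\to0$ almost everywhere. Dominated convergence gives (\ref{crit}). \hfill$\square$

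\medskip
We return to the three examples in their original variable. Say that {\it Ginibre statistics hold at $z_N$} if the eigenvalues, under the map $z\mapsto\sqrt{\pi\rho_N(z_N)}\,(z-z_N)$, converge in law to $\cZ_\infty$. Say that they hold {\it at most points} if there are sets $S_N$ with $\int_{S_N}\rho_N=N-o(N)$ such that they hold at every sequence $z_N\in S_N$.

\begin{proposition}\label{appl}
Assume (\ref{ent}) with $|\kappa|<1$, and let $X=A^{-1}B$.
\begin{enumerate}
\item[(i)] For any deterministic $N'\times N$ matrices $T$, the product $XT$ has Ginibre statistics at $z_N$ whenever $|z_N|^2\rho_N(z_N)\to\infty$. They hold at most points if $\log(t_{\max}/t_{\min})=o(N)$.
\item[(ii)] For any deterministic $N\times N$ matrices $M$ and $\eps=\eps_N>0$, the sum $M+\eps X$ has Ginibre statistics at $z_N$ whenever $\eps^2\rho_N(z_N)\to\infty$. They hold at most points if $\|M\|\le1$ and $N\eps^2\to\infty$. For $\eps=c/\sqrt N$, with any fixed $c>0$, the last conclusion fails for some diagonal $M$ with $\|M\|\le1$.
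\item[(iii)] For fixed $f_0,\dots,f_d$, the eigenvalues of $\sum_jf_j(z)A_j$ have Ginibre statistics at every fixed $z_0$ with $\omega(z_0)>0$. For $f_j=z^j$ and $d\ge1$ this is every $z_0\in\C$.
\end{enumerate}
For real entries, the first statement of (i) holds if $T$ is real and $({\rm Im}\,z_N)^2\rho_N(z_N)\to\infty$, and (iii) holds if $f(z_0)$ is not a multiple of a real vector.
\end{proposition}
{\bf Proof.} Rescaling divides $\Omega$ by $\pi\rho_N(z_N)$. So it suffices to check that $\rho_N(z)/\rho_N(z_N)\to1$ and $\|\Omega(z)\|=o(\rho_N(z_N))$, uniformly for $|z-z_N|=O(\rho_N(z_N)^{-1/2})$.

(i) In this window $|z/z_N|\to1$. By (\ref{prod}) the ratio of densities tends to one, and $\|\Omega(z)\|\le(2|z|)^{-2}$. For the second statement, the total mass of $\rho_N$ is $N$, and its mass outside the annulus $t_{\min}/N\le|z|\le Nt_{\max}$ is at most $2/N$. The part of the annulus where $|z|^2\rho_N\le L$ has mass at most $2\pi L\log(N^2t_{\max}/t_{\min})$. This is $o(N)$ if $L\to\infty$ slowly enough.

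(ii) By (\ref{sum}), $\|\Omega\|\le\eps^{-2}$. From $\|R(z)x\|\ge\eps\|x\|$ we get
$$H(z')\le(1+|z-z'|/\eps)^2H(z),$$
and likewise for $\widetilde H$. So the ratio of the densities at $z$ and $z'$ is at most $(1+|z-z'|/\eps)^4$, which proves the first statement. Let $\|M\|\le1$. For $|z|\ge2$ we have $\rho_N\le16N\eps^2/(\pi|z|^4)$, so for $L\ge2$ the mass outside the disc $|z|\le L(1+\eps)$ is at most $16N/L^2$. The part of this disc where $\eps^2\rho_N\le L$ has mass at most $\pi L^3(1+1/\eps)^2$. Let $L\to\infty$ slowly.

For the counterexample take $N=q^2$, and let $M$ have diagonal entries $(a+ib)/(2q)$, $1\le a,b\le q$. The eigenvalues of $\Omega$ are $\eps^2(\eps^2+|z-M_{jj}|^2)^{-2}$. If $\eps=c/q$, then $\Tr\Omega=O(N)$ everywhere, while $\|\Omega\|$ is of order $N$ on the square $[0,1/2]^2$. This square carries the mass $N-o(N)$. By Theorem \ref{gin}, Ginibre statistics fail at every sequence of its points.

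(iii) By (\ref{poly}), $\|\Omega\|=\Tr\Omega/N$, and $\omega$ is continuous. Also $\omega(z_0)>0$ exactly when $f(z_0)$ and $f'(z_0)$ are linearly independent, which always holds for $f_j=z^j$.

For real entries we check (C). In (i), the real singular value decomposition of $T$ splits the range of $R(z)$ into orthogonal lines spanned by $(-z,t_j)$. This gives $\|P-\bar P\|_2^2=8\pi({\rm Im}\,z)^2\rho_N(z)$. In (iii), $\|P(z_0)-\overline{P(z_0)}\|_2^2$ is a positive constant times $N$. \hfill$\square$

\begin{remark}\rm
1) By conditioning, $T$ and $M$ may be random and independent of $X$, with the hypotheses holding in probability and the scale computed from them. Let $T$ be a product of a fixed number of square matrices, each having a deterministic limiting singular value law on $(0,\infty)$. By the multiplicative Weyl inequalities, half of the $t_j$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. So for $|\kappa|<1$, Ginibre statistics hold at every fixed $z\ne0$. This includes factors with independent Cauchy entries divided by $N$, whose limiting law is found in \cite{bdg}.

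2) Let $T=X_2\cdots X_n$ be a product of independent square ratios, with identically distributed entries and $\kappa=0$. By \cite{gkt}, the limiting law of the $t_j^2$ has $S$-transform $(-x/(1+x))^{n-1}$. Equivalently, $N^{-1}\sum_jr^2/(r^2+t_j^2)\to r^{2/n}/(1+r^{2/n})$. Then (\ref{prod}) gives
$$\frac{\rho_N(z)}N\longrightarrow\frac1{\pi n}\frac{|z|^{2/n-2}}{(1+|z|^{2/n})^2},$$
which is the density of \cite{bo}.

3) In case (R), condition (\ref{crit}) still gives $\tau=\sum_i\bar z_i(z_{i+1}-z_i)$. For example, a matrix polynomial of fixed degree $d\ge1$ with independent uniform $\pm1$ entries has Ginibre statistics at each non-real point. At each real point it has the same local limit as a ratio of real Gaussian matrices.
\end{remark}

\subsection{Limit at the origin}
At the origin, criterion (\ref{crit}) can fail for a product. Theorem \ref{main} still applies and gives all the possible limits. Let $T$ be deterministic of rank $N$, with $t_1\le t_2\le\cdots$, and put
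$$\ell_N=\Big(\sum_jt_j^{-2}\Big)^{-1/2},\qquad a_j^{(N)}=\ell_N^2/t_j^2 .$$

\begin{proposition}
Assume (\ref{ent}) with $|\kappa|<1$. The eigenvalues of $XT/\ell_N$ converge in law if and only if $a_j=\lim a_j^{(N)}$ exists for every $j$. The limit depends only on $(a_j)$, and its mean density is
$$\frac1\pi\Big(1-\sum_ja_j+\sum_j\frac{a_j}{(1+a_j|z|^2)^2}\Big).$$
It is the Ginibre process exactly when $a_1=0$.
\end{proposition}
{\bf Proof.} After rescaling, the eigenvalues of $\Omega$ are $a_j^{(N)}(1+a_j^{(N)}|z|^2)^{-2}$. So $\pi\rho_N\le1$ on $\C$, and (H) holds. The splitting into lines gives
$$\tau_N(z_1,\dots,z_l)=\sum_j\psi(a_j^{(N)}),\qquad \psi(a)=\prod_{i=1}^l\frac{1+a\bar z_iz_{i+1}}{1+a|z_i|^2}-1 .$$
We have $\psi(a)=\psi'(0)a+O(a^2)$, $\sum_ja_j^{(N)}=1$ and $a_j^{(N)}\le1/j$. If the $a_j^{(N)}$ converge, it follows that $\tau_N\to\sum_j\psi(a_j)+\psi'(0)(1-\sum_ja_j)$, and Theorem \ref{main} applies.

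For Gaussian entries the linear statistics are bounded in $L^2$, so the limit has mean density $\lim\rho_N$, which is the stated expression. Its poles in the variable $|z|^2$ determine $(a_j)$. The converse therefore follows by passing to subsequences. The last assertion follows from Theorem \ref{gin}. \hfill$\square$

\begin{center}Appendix A\end{center}
We prove (\ref{q0})--(\ref{q3}). The diagonal terms of $\xi^*\Gamma\xi$ are independent, with variances at most $\mu|\Gamma_{aa}|^2$. The off-diagonal terms attached to different unordered pairs are orthogonal. The same is true for $\xi^*\Gamma\bar\xi$, and (\ref{q0}) follows.

Let $P$ have rank $m$, and split $\alpha=\xi^*P\xi$ into its diagonal part $\alpha'$ and the rest $\alpha''$. From $e^{-x}\le1-x+x^2/2$ for $x\geq0$ and $0\le P_{aa}\le1$, we get $\E e^{-t\alpha'}\le e^{-tm+t^2\mu m/2}$ for $t>0$. Hence $\PP(\alpha'<3m/4)\le e^{-m/(32\mu)}$. Next,
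$$\alpha''=2\,{\rm Re}\sum_a\bar\xi_a\sum_{b<a}P_{ab}\xi_b .$$
For martingale differences, Burkholder's inequality gives $\|\sum x_a\|_{L^4}^2\le C\sum\|x_a\|_{L^4}^2$. Applied to both sums, it yields $\E\alpha''^4\le C\|P\|_2^4=Cm^2$. Thus $\PP(|\alpha''|>m/4)\le Cm^{-2}$, which proves the first half of (\ref{q1}). The second half follows, because $|1/\alpha-1/m|\le2|\alpha-m|/m^2$ on $G$ and $\Var\alpha\le Cm$.

For $\Gamma\ge0$, the $L^2$ norm of $\xi^*\Gamma\xi$ is at most $C\Tr\Gamma$. So (\ref{q2}) follows from (\ref{q1}) and the Cauchy-Schwarz inequality. In the same way $\E_m[\1_G/(\alpha\beta)]\le m^{-2}+Cm^{-5/2}$. Expanding $h$ around its mean, the left side of (\ref{q3}) is at most
$$\frac{|\E_mh|^2}{m^2}+\frac{Cx^2}{m^{5/2}}+\frac{C(x^{3/2}+x)}{m^2},$$
and $x\le m$ gives (\ref{q3}).

\begin{center}Appendix B\end{center}
We prove Lemma \ref{deloc}(ii). Put $q_m=\Tr P^{(m)}\overline{Q^{(m)}}$ and $x_m=q_m/m\in[0,1]$. On $G_m$,
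$$q_{m-1}=q_m-\frac{\xi^*P\bar QP\xi}\alpha-\frac{\xi^*Q\bar PQ\xi}\beta+\frac{|\xi^*P\bar Q\bar\xi|^2}{\alpha\beta}.$$
The first two numerators are nonnegative forms of mean $q_m$. The form $\xi^*P\bar Q\bar\xi$ has mean of modulus $|\kappa|q_m$ and variance at most $Cq_m$. By (\ref{q2}) and (\ref{q3}), for $m\ge2$,
\begin{equation}\label{conj}
\E_m[\1_Gx_{m-1}]\le x_m\Big(1-\frac{1-|\kappa|^2x_m}m+\frac C{m^{3/2}}\Big).
\end{equation}
If $|\kappa|<1$, iteration gives $\E[\1_{G_{>k}}x_k]\le C(k/N)^{1-|\kappa|^2}\to0$.

Now let the entries be real. Then (\ref{conj}) gives $\E[\1_{G_{>k}}x_k]\le C\,\E x_m$ for all $m\ge k$. So it is enough to find $m=m_N\to\infty$, $m_N\le N$, such that $x_m\to0$ in probability.

On $G_{>m}$, the projection $\overline{Q^{(m)}}$ is the reduction of $\bar Q$ by the same rows, with the same numbers $\beta$. Hence (\ref{drift}) applies to $s_m=m-q_m$, and $s_N\to\infty$ by assumption. Let $g_m=1/(s_m+2)$. Since $|y|\le1$, we have $g_{m-1}\le g_m+g_m^2y+2g_m^3y^2$. By (\ref{drift}),
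$$\E_m[\1_Gg_{m-1}]\le(1+Cm^{-3/2})g_m+m^{-2},$$
and therefore
$$\E[\1_{G_{>m}}g_m]\le(1+Cm^{-1/2})\Big(g_N+\frac1m\Big).$$
Choose $m\to\infty$ with $m=o(s_N)$. Then $\E[\1_{G_{>m}}(m+2)g_m]\le1+o(1)$. But $(m+2)g_m\ge1$ and $\PP(G_{>m})\to1$. So $(m+2)g_m\to1$ in probability, which means $x_m\to0$.

\end{document}
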